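\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\begin{document}

\title{Joint Measurements from Short Classical Messages and\\ the Two-Sender Simultaneous Complexity of Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties hold the two parts of a $q$-qubit state. They share entanglement, cannot talk to each other, and each sends one classical message to a referee who shares nothing with them. We prove that $O(k^2(q+k)+k\log(1/\eps))$ bits suffice for the referee to obtain the outcome of any prescribed joint measurement with $2^k$ outcomes, up to error $\eps$. The general protocol based on port-based teleportation reports exponentially many bits. Our protocol uses finitely many EPR pairs, but we give no bound on their number. The proof relies on Wise's theorem on hyperbolic groups with a quasiconvex hierarchy.

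We use this to answer Gavinsky's question whether quantum simultaneous messages can outperform entanglement-assisted classical ones on some relational problem. First, suppose a relation on $n$-bit inputs has a two-sender protocol with $q$ qubits, in which the senders may be entangled with each other but not with the referee. Then entangled senders can solve it with $\log n+O(q^3)$ classical bits, at an arbitrarily small constant increase in error. Second, the additive term is necessary: there is a relation that takes $O(\log\log n)$ qubits without entanglement, but $\Omega(\log n)$ bits with it, when the referee has only private coins.
\end{abstract}

\section{Introduction}

\subsection{Localizing a joint measurement}

Alice and Bob hold two parts of an unknown quantum state, and a referee wants the outcome of a certain measurement on the whole state. Everybody knows which measurement it is. If Alice and Bob could send qubits, they would hand over their parts. If each shared EPR pairs with the referee, they would teleport them. We allow neither. The only entanglement is between Alice and Bob, and the referee is a classical machine that receives one message from each of them.

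Sometimes this is enough. Let each party hold one qubit, and let the measurement be in the Bell basis. Bob teleports his qubit to Alice and sends the two resulting bits to the referee. Alice now holds both qubits, up to a Pauli error that she does not know. She measures in the Bell basis anyway and reports what she sees. A Pauli error only permutes the Bell states, so the referee can undo its effect. For a general measurement this fails: the error moves the basis, Alice measures in the wrong one, and the information is gone before the referee hears from Bob.

Let $\{E_z\}$ be a POVM on a bipartite system $AB$. A \emph{localization} of it consists of a measurement by Alice on $A$ and her halves of some EPR pairs, a measurement by Bob on $B$ and the other halves, and a function with which the referee computes $z$ from the two reported outcomes. It has \emph{error} $\eps$ if for every state $\rho$ of $AB$ and a reference system, the joint state of the referee's output and the reference is within trace distance $\eps$ of
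$$
\sum_z\proj{z}\otimes\Tr_{AB}[(E_z\otimes I)\rho].
$$
We study the following question.
\begin{quote}
How many bits must Alice and Bob report in order to localize an arbitrary measurement on $q$ qubits with small error?
\end{quote}

Vaidman~\cite{vaidman} showed that localization is possible at all, by teleporting the state back and forth through a growing tree of channels. Beigi and K\"onig~\cite{bk} gave a more economical protocol using port-based teleportation~\cite{ih}. There the state arrives in one of exponentially many ports. Only one party knows which, so the other reports a measurement result for every port. Polynomial bounds are known for special measurements. Building on Speelman~\cite{speelman}, Girish, May, Parham and Yuen~\cite{gmpy} obtained them for the output bit of a circuit of constant $T$-depth and polynomial width. Pauwels et al.~\cite{pauwels} classify two-qubit measurements that teleportation schemes localize with a few EPR pairs.

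In Section~\ref{secmain} we prove that no structure is needed. Every bipartite measurement on $q$ qubits with $2^k$ outcomes can be localized with error $\eps$ using
\begin{equation}\label{eqmain}
O\big(k^2(q+k)+k\log(1/\eps)\big)
\end{equation}
bits. For a complete measurement in an arbitrary basis and constant error this is $O(q^3)$. It follows that Alice and Bob can approximately apply any joint unitary \emph{before} they communicate, up to a Pauli error that is determined by $O(q^3)$ classical bits. These are bounds on communication only. The shared state comes from a finite cover of a two-dimensional complex, whose existence we deduce from theorems of Wise~\cite{wise} and Haglund and Wise~\cite{hw}. We do not estimate its size.

\subsection{Relations in the simultaneous message model}

In simultaneous message passing (SMP), Alice and Bob receive classical inputs and send one message each to a referee, who must name a valid output. Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw} compared two quantum resources in this model: quantum messages, and entanglement between the senders. They found a relation that needs only $O(\log n)$ classical bits given entanglement, but $\Omega((n/\log n)^{1/3})$ qubits given just shared randomness. Entanglement can thus be exponentially more valuable than quantum messages. For a recent separation of this kind in the one-way model, see Anselm et al.~\cite{akln}.

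The opposite comparison is trivial in the one-way and two-way models, where teleportation turns qubits into bits. In the SMP model teleportation leads only to the other sender. Gavinsky~\cite[Question~4]{gavinsky} pointed out that no qualitative advantage of quantum messages over entanglement-assisted classical ones was known, even for a relation. Girish et al.~\cite{gmpy} restate his question in the form where the quantum protocol may use entanglement too. Their simulation shows that a separating function would yield a $T$-depth lower bound for the referee.

\subsubsection{Entanglement replaces quantum messages}

In Section~\ref{secsim} we show that for every two-sender relation $P$ on $n$-bit inputs and every constant $\delta>0$,
$$
R^{\parallel,ent}_{\eps+\delta}(P)\le \log n+O\big(Q^{\parallel,ent}_\eps(P)^3\big).
$$
Here $R$ and $Q$ refer to classical and quantum messages, and the entanglement is between the senders only. Hence no relation has polylogarithmic quantum complexity and superpolylogarithmic entanglement-assisted classical complexity, once a slight increase in error is allowed. Together with~\cite{gkrw}, this orders the two resources: at polylogarithmic cost, entanglement is strictly stronger than quantum messages.

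Relations are the demanding case. When the answer is unique, its bits can be found in separate runs of the protocol. When there are many valid answers, separate runs give bits of different answers, so the whole outcome must be extracted from a single copy of the messages. This is why~(\ref{eqmain}) has to be polynomial in $k$.

\subsubsection{Quantum messages can save the additive term}

The term $\log n$ enters through Newman's theorem~\cite{newman}, because the referee does not see the senders' coins. In Section~\ref{secsep} we show that it is optimal up to a constant factor. For every constant $\eps>0$ we give a relation with $Q^\parallel_\eps=O(\log\log n)$ and $R^{\parallel,ent}_{1/2}=\Omega(\log n)$. So a superpolynomial advantage of quantum messages does exist for relations, but only when the classical cost is $O(\log n)$.

\section{Preliminaries}

\subsection{Quantum computing}

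Logarithms are in base 2, and $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix. Let $\ket{\Phi}=d^{-1/2}\sum_{i=1}^d\ket{i}\ket{i}$, where $d$ is a power of 2. For a unitary $g\in U(d)$ put $\ket{\phi_g}=(g^\dagger\otimes I)\ket{\Phi}$. We use the teleportation identity in the general form~\cite{gc,werner}
\begin{equation}\label{eqtele}
(\bra{\phi_g}_{12}\otimes I_3)\,\ket{\psi}_1\ket{\Phi}_{23}=\frac1d\,g\ket{\psi}_3 .
\end{equation}
As $P$ ranges over the $d^2$ Pauli operators, the vectors $\ket{\phi_{Pg}}$ form an orthonormal basis.

We will need a finite substitute for the Haar measure on $U(d)$.

\begin{lemma}\label{lemnet}
For every $\delta>0$ there is a list $L_1,\ldots,L_D\in U(d)$ such that
\begin{enumerate}
\item $\frac1D\sum_s\proj{\phi_{L_s}}=I/d^2$;
\item for all $U,U'\in U(d)$ there is a permutation $\pi$ of $[D]$ with $\norm{L_{\pi(s)}-UL_sU'}\le\delta$ for all $s$.
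\end{enumerate}
\end{lemma}

\begin{proof}
We first partition $U(d)$ into sets of equal Haar measure $\mu$ and diameter at most $\delta/2$. Such partitions are well known (see~\cite{gl}), and here is a construction. Put $\eta=\delta/12$ and take the Voronoi cells of a maximal $\eta$-separated set. Each has positive measure, so we can fix an integer $D_0$ such that all have measure at least $1/D_0$. Join two cells if their centers are within $2\eta$. Since $U(d)$ is connected, so is this graph; choose a rooted spanning tree. Working upward from the leaves, let each cell pass to its parent a part of its original set, of measure less than $1/D_0$, so that its own measure becomes a multiple of $1/D_0$. The measure of the root is then such a multiple too. Cut all cells into pieces of measure $1/D_0$. Each piece lies within $3\eta$ of a center.

Pick one element of each piece. Multiplying the pieces and these elements on the left by all Pauli operators gives $D=d^2D_0$ sets $B_s$ with elements $L_s\in B_s$. Part~1 holds because the vectors $\ket{\phi_{L_s}}$ form $D_0$ orthonormal bases. For part~2, all row and column sums of the matrix with entries $\mu(B_{s'}\cap UB_sU')$ equal $d^2/D_0$. By Birkhoff's theorem there is a permutation $\pi$ such that $B_{\pi(s)}$ meets $UB_sU'$ for every $s$. Both sets have diameter at most $\delta/2$.
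\end{proof}

\subsection{Communication complexity}

A relation $P$ assigns to each allowed pair of $n$-bit inputs a set of valid outputs from some finite range. We follow the notation of~\cite{gkrw}. The least total message length of an SMP protocol with worst-case error $\eps$ is $R^{\parallel}_\eps(P)$ for classical messages and $Q^\parallel_\eps(P)$ for quantum messages. The superscript $pub$ gives Alice and Bob shared random bits, and $ent$ gives them any finite number of EPR pairs. Neither is charged. The referee has private randomness and shares nothing with the senders.

\subsection{Hyperbolic groups}

We use two results from geometric group theory, and only in Section~\ref{seclift}. For background see~\cite{bh}. Consider a finite complex made of hyperbolic triangles glued along their sides. The \emph{link} of a vertex $v$ is the graph with a vertex for each edge at $v$ and an edge for each triangle corner at $v$, whose length is the angle of that corner. A \emph{shortcut} for a subgraph of a link is a nontrivial non-backtracking path of length less than $\pi$ that joins vertices of the subgraph and uses none of its edges.

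\begin{fact}[{\cite[Chapters II.4, II.5, III.H and III.$\Gamma$]{bh}}]\label{factcat}
Let $X$ be a finite connected complex of hyperbolic triangles in which every cycle in every link has length at least $2\pi$.
\begin{enumerate}
\item The universal cover of $X$ is CAT$(-1)$, and $\pi_1X$ is a hyperbolic group.
\item Let $Y$ be another such complex, and let $f:Y\to X$ map triangles isometrically onto triangles. Suppose $f$ embeds every link of $Y$ as a subgraph without shortcuts. Then $f$ embeds $\pi_1Y$ as a quasiconvex subgroup of $\pi_1X$.
\end{enumerate}
\end{fact}

The hypothesis of part~2 ensures that $f$ takes local geodesics to local geodesics, so that it lifts to an isometric embedding of universal covers~\cite[Proposition II.4.14]{bh}.

Let $\mathcal{QH}$ be the smallest class of groups that contains the trivial group and is closed under the following rule. If a hyperbolic group $\Gamma$ is the fundamental group of a finite graph of groups, with vertex groups in $\mathcal{QH}$ and edge groups finitely generated and quasiconvex in $\Gamma$, then $\Gamma\in\mathcal{QH}$. A subgroup is \emph{separable} if it is an intersection of subgroups of finite index.

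\begin{fact}[Wise; Haglund and Wise]\label{factwise}
Every quasiconvex subgroup of a group in $\mathcal{QH}$ is separable.
\end{fact}

Indeed, such a group is virtually compact special~\cite[Theorem~13.3]{wise} (see also~\cite{agm}), and quasiconvex subgroups of virtually compact special hyperbolic groups are separable~\cite[Theorem~1.3]{hw}.\footnote{Wise's theorem is usually stated for one amalgamated product or HNN extension at a time. Our version follows by cutting one edge at a time, because the vertex groups of a splitting of a hyperbolic group over a quasiconvex subgroup are quasiconvex, and hence hyperbolic.}

\section{Localizing a joint measurement: Polynomial communication}\label{secmain}

\begin{theorem}\label{thmmain}
Let $k\ge1$ and $0<\eps<1/2$. Every POVM with at most $2^k$ outcomes on $q$ qubits, divided in any way between Alice and Bob, has a localization with error $\eps$ that uses finitely many EPR pairs and reports $O(k^2(q+k)+k\log(1/\eps))$ bits.
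\end{theorem}

Index the outcomes by $T=\F_2^k$. After Alice adds $k$ ancilla qubits, Naimark's theorem lets us assume that the measurement is projective, with nonzero projectors $\Pi_z$ on a space of dimension $d=2^{q+k}$. Let $d_B$ be the dimension of Bob's part. For $t\in T$ define
$$
M_t=\sum_{z\in T}(-1)^{t\cdot z}\Pi_z .
$$
Each $M_t$ is unitary, $M_t^2=I$, and $\sum_t(-1)^{t\cdot z}M_t=2^k\Pi_z$.

\subsection{Where the difficulty lies}

This subsection is informal. Suppose Alice and Bob could turn their input $\ket{\psi}$ into
$$
\sum_t\ket{t}_A\ket{t}_B\otimes uM_t\ket{\psi},
$$
where the unitary $u$ does not depend on $t$. Each could then apply Hadamard gates to a copy of $t$ and measure it, and the sum of the two results would be the outcome $z$. This way of reading off a relative phase comes from the protocol of Buhrman that is adapted in~\cite[Section~5.2]{gkrw}. Nobody has to know $u$.

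We would like $uM_t$ to arise as the accumulated error of a sequence of uncorrected teleportations. The parties share a superposition over \emph{sites} $\omega$, each of which has a type $t$. Controlled on the site, they coherently teleport the state back and forth. Alice has $N$ possible results $a$, Bob has $N$ possible results $b$, and by~(\ref{eqtele}) we are largely free to choose the errors that go with these results. Each pair $(a,b)$ that occurs will be consistent with exactly one site of each type, and the errors at these $2^k$ sites should multiply to $uM_t$ for a common $u$.

There are two obstacles. First, the parties must erase the site using short messages, although the set of sites is enormous. We arrange that once $a$ is known the site has a short name, and that this name is an affine function of $t$. Second, the conditions on the errors are heavily overdetermined: a site carries $O(kN)$ unknown unitaries and takes part in $N^2$ equations. We treat one bit of $t$ at a time, which leads to equations of the form $g=UhU'$, one for each edge of a graph. On a tree such equations can be solved however large the degrees are. Our graphs become trees in the universal cover of a certain complex, and Fact~\ref{factwise} lets us transfer approximate solutions to a finite cover. Passing to a cover increases the entanglement but leaves the message length unchanged.

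\subsection{Points, lines and sites}\label{secgeo}

Let $\mathcal P\subseteq\F_2^r$ be a set of \emph{points}, each with a \emph{type} in $T$. Let $\mathcal L$ be a set of \emph{lines}, where a line is an affine map $\ell:T\to\F_2^r$ such that $\ell(t)$ is a point of type $t$ for every $t$. The incidence graph $G$ joins each line $\ell$ to its $2^k$ points $\ell(t)$.

For a binary string $\sigma$ of length at most $k$, write $t\succeq\sigma$ if $\sigma$ is a prefix of $t$. Call two lines \emph{$\sigma$-equivalent} if they are joined by a path in $G$ all of whose points have type $\succeq\sigma$. The class of $\ell$ is denoted $[\ell]_\sigma$.

\begin{lemma}\label{lemgeo}
Let $N\ge2^k$ be a power of $2$, and let $r=k+100k\log N$. There are points and lines such that $G$ is connected, every point lies on exactly $N$ lines, and
\begin{description}
\item[(G1)] $G$ has no cycle of length less than $10$;
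\item[(G2)] for every $\sigma$, if a non-backtracking path with at most $6$ edges joins two $\sigma$-equivalent lines, then all its points have type $\succeq\sigma$.
\end{description}
\end{lemma}

\begin{proof}
As in Margulis's graphs of large girth~\cite{margulis}, we use a matrix group without short relations. Let $F$ be the field with $N$ elements, identify $T$ with an $\F_2$-subspace of $F$, and let $\mathcal R=F[\theta]/(\theta^{25})$. For $y\in F$ put
$$
J_y=\begin{pmatrix}1\\y\end{pmatrix}\begin{pmatrix}y&1\end{pmatrix}.
$$
Then $J_y^2=0$, while $J_{y_1}\cdots J_{y_s}\ne0$ whenever consecutive indices differ.

For $j\in[k]$, let $V_j\subseteq T$ consist of the vectors whose first $j$ coordinates vanish. Write $t=t'+t''$ with $t'$ supported on the first $j$ coordinates and $t''\in V_j$, and set $\lambda_j(t)=t'\theta^6+t''\theta^5$. Define
$$
\gamma_y(t)=\big(t,\ I+\lambda_1(t)J_y,\ \ldots,\ I+\lambda_k(t)J_y\big)\in T\times GL_2(\mathcal R)^k .
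$$
For each $y$ this is a homomorphism from $T$. Let $\mathcal P$ be the group generated by all $\gamma_y(t)$. Writing out all coefficients makes it a subset of $\F_2^r$. The type of a point is its first component. The lines are the affine maps $\ell(t)=p\,\gamma_y(t)$, where $p$ has type 0, and we call $y$ the direction of $\ell$. Every point lies on exactly one line of each direction, and $G$ is connected. Note that $\ell(t_1)^{-1}\ell(t_2)=\gamma_y(t_1+t_2)$.

Call a product $\gamma_{y_1}(v_1)\cdots\gamma_{y_s}(v_s)$ \emph{reduced} if all $v_i\ne0$ and consecutive directions differ. Suppose $1\le s\le4$, and let $c$ be the number of $v_i$ outside $V_j$. The $j$th matrix of a reduced product has degree exactly $5s+c\le24$ in $\theta$, since the coefficient in that degree is a nonzero multiple of $J_{y_1}\cdots J_{y_s}$. In particular the product is not the identity. A cycle of length $2s\le8$ would give a reduced product of length $s$ equal to the identity, so (G1) holds. Moreover, if the entries of the $j$th matrix lie in the subring $F[\theta^5]$, then $c=0$.

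For (G2) we may assume $j=|\sigma|\ge1$. Let $\bar\sigma\in T$ be $\sigma$ padded with zeros, so that $t\succeq\sigma$ means $t+\bar\sigma\in V_j$. A path from $\ell$ to $\ell'$ with directions $y_0,\ldots,y_s$ and point types $t_1,\ldots,t_s$ gives
$$
\ell(\bar\sigma)^{-1}\ell'(\bar\sigma)=\gamma_{y_0}(\bar\sigma+t_1)\,\gamma_{y_1}(t_1+t_2)\cdots\gamma_{y_s}(t_s+\bar\sigma).
$$
If $\ell$ and $\ell'$ are $\sigma$-equivalent, a path witnessing this shows that the $j$th matrix of the left side has entries in $F[\theta^5]$. Now take any non-backtracking path between them with $s\le3$. After trivial first and last factors are deleted, the right side is empty or reduced of length at most 4. So all its arguments lie in $V_j$, and all $t_i\succeq\sigma$.
\end{proof}

From these points and lines we build a connected simplicial complex $X^0$. It has one \emph{A-vertex} and one \emph{B-vertex} for each line, and we write $\ell_a$ and $\ell_b$ for the lines of such vertices $a$ and $b$. It also has one vertex, called a \emph{site of type $t$}, for each pair $\omega=(p_A,p_B)$ of points of type $t$. For all $a$, $b$ and $t$ there is a triangle with vertices
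$$
a,\qquad b,\qquad (\ell_a(t),\ell_b(t)).
$$

By a \emph{cover} we always mean a finite connected covering space $X$ of $X^0$. Its vertices inherit their kinds, types, lines and points from $X^0$. An edge $e=(a,b)$ between an A-vertex and a B-vertex is called a \emph{pair}. The following properties are immediate for $X^0$, and they hold in every cover because they are local.
\begin{itemize}
\item A pair $e$ lies in exactly one triangle of each type $t$, which we denote $(e,t)$.
\item The link of a site $\omega$ is $K_{N,N}$. Its A-neighbors correspond to the lines through $p_A(\omega)$, and its B-neighbors to the lines through $p_B(\omega)$.
\item The link of an A-vertex is isomorphic to $G$, via $b\mapsto\ell_b$ and $\omega\mapsto p_B(\omega)$. So is the link of a B-vertex, via $a\mapsto\ell_a$ and $\omega\mapsto p_A(\omega)$.
\end{itemize}

For a pair $e=(a,b)$ and a string $\sigma$, define
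$$
a_\sigma(e)=(a,\sigma,[\ell_b]_\sigma),\qquad b_\sigma(e)=(b,\sigma,[\ell_a]_\sigma).
$$
These will index the unknown unitaries. If the triangle $(e,t)$ has site $\omega$ and $t\succeq\sigma$, then $a_\sigma(e)$ is determined by $a$ and $\omega$, because all lines through $p_B(\omega)$ are $\sigma$-equivalent. Likewise $b_\sigma(e)$ is determined by $b$ and $\omega$.

For $|\sigma|<k$, the \emph{wall} $W_\sigma(X)$ is the bipartite graph that has, for each pair $e$ of $X$, an edge between $a_{\sigma1}(e)$ and $b_{\sigma0}(e)$. Two edges with a common endpoint have the same $[\ell_b]_{\sigma1}$ and the same $[\ell_a]_{\sigma0}$. Hence
\begin{equation}\label{eqinv}
[\ell_b]_{\sigma1}\mbox{ and }[\ell_a]_{\sigma0}\mbox{ are constant on each connected component of }W_\sigma(X).
\end{equation}

\subsection{Solving equations on a wall}\label{seclift}

\begin{lemma}\label{lemlift}
Let $X$ be a cover, let $|\sigma|<k$, and let a permutation $\pi_e$ of $[D]$ be given for every pair $e$ of $X$. There is a finite connected cover $X'\to X$ with the following property. Consider the equations
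\begin{equation}\label{eqwall}
s(a_{\sigma1}(e))=\pi_e\big(s(b_{\sigma0}(e))\big)\qquad\mbox{for all pairs $e$ of $X'$},
\end{equation}
with the permutations pulled back from $X$. Then every value in $[D]$ at any one vertex of $W_\sigma(X')$ extends uniquely to a solution on the component of that vertex.
\end{lemma}

\begin{proof}
Make every triangle hyperbolic, with angle $\pi/2$ at the site and $\pi/5$ at the other two corners. Cycles have at least 4 edges in $K_{N,N}$ and at least 10 edges in $G$, so $X$ satisfies the hypothesis of Fact~\ref{factcat}.

For a string $\tau$ we define two auxiliary complexes. Take disjoint copies of all triangles $(e,t)$ with $t\succeq\tau$, and glue those with the same $e$ along their side $ab$.
\begin{itemize}
\item To obtain $X_\tau$, also glue triangles along every side $a\omega$ or $b\omega$ that they share in $X$.
\item To obtain $Y_\tau$, for $|\tau|<k$, glue along a shared side $a\omega$ only if $\omega$ has type $\succeq\tau1$, and along a shared side $b\omega$ only if $\omega$ has type $\succeq\tau0$.
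\end{itemize}
Vertices are identified only as these gluings require. Thus the A- and B-vertices of $X_\tau$ are the $a_\tau(e)$ and $b_\tau(e)$, and those of $Y_\tau$ are the $a_{\tau1}(e)$ and $b_{\tau0}(e)$. There are natural maps $Y_\tau\to X_\tau\to X$. The links of $X_\tau$ are subgraphs of the links of $X$, so the components of $X_\tau$ have hyperbolic fundamental groups. For the empty string we have $X_\emptyset=X$.

The sides $ab$ in $Y_\tau$ form the wall $W_\tau=W_\tau(X)$. Each triangle of $Y_\tau$ has an unglued side, from which it can be collapsed. This leaves $W_\tau$ with some pendant edges. So $Y_\tau$ deformation retracts onto $W_\tau$.

We need two claims, whose proofs follow this one.

\begin{claim}\label{clconvex}
For each component $W$ of $W_\tau$, the natural maps embed $\pi_1W$ as a quasiconvex subgroup both of $\pi_1X$ and of the fundamental group of the corresponding component of $X_\tau$.
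\end{claim}

\begin{claim}\label{clhier}
The fundamental group of every component of every $X_\tau$ is in $\mathcal{QH}$.
\end{claim}

Let $\Gamma=\pi_1X$, and let $W$ be a component of $W_\sigma$. Composing the permutations $\pi_e^{\pm1}$ along closed walks gives an action of $\pi_1W$ on $[D]$. Its kernel $K_W$ has finite index in $\pi_1W$, so it is quasiconvex in $\Gamma$ by Claim~\ref{clconvex}. By Claim~\ref{clhier} and Fact~\ref{factwise} it is separable. Separating it from one representative of each of its other cosets in $\pi_1W$ gives a finite-index subgroup $\Gamma_W\le\Gamma$ with $\Gamma_W\cap\pi_1W=K_W$.

There are finitely many components $W$, so some finite-index normal subgroup $\Gamma'$ of $\Gamma$ lies in every $\Gamma_W$. By normality, the choices of base points do not matter. Let $X'$ be the cover that corresponds to $\Gamma'$. A closed walk in $W_\sigma(X')$ projects to a closed walk in some $W$, whose image in $X$ lifts to a loop in $X'$. This walk therefore represents an element of $\Gamma'\cap\pi_1W\subseteq K_W$. So the permutations compose to the identity along every closed walk in $W_\sigma(X')$, and a value can be propagated from any vertex without conflict.
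\end{proof}

\begin{proof}[Proof of Claim~\ref{clconvex}]
We verify the condition in part~2 of Fact~\ref{factcat} for $Y_\tau\to X$. It then holds for $Y_\tau\to X_\tau$ too, since the links of $X_\tau$ are subgraphs of those of $X$.

The link of a site of $Y_\tau$ is the star of one vertex of $K_{N,N}$. A shortcut would be a single edge, and no edge outside a star joins two of its vertices.

An A-vertex of $Y_\tau$ is given by an A-vertex of $X$ and a $\tau1$-equivalence class $\mathcal C$ of lines. Its link consists of the edges from $\ell$ to $\ell(t)$, for $\ell\in\mathcal C$ and $t\succeq\tau$, glued at the lines and at the points of type $\succeq\tau1$. By (G2), distinct lines of $\mathcal C$ cannot meet at any other points. So the link embeds as a subgraph $G'$ of $G$. A shortcut for $G'$ has at most 4 edges. If an end of it is a point, extend it there by an edge of $G'$. We get a non-backtracking path with at most 6 edges between lines of $\mathcal C$. By (G2) all its points have type $\succeq\tau1$. Then all its lines are in $\mathcal C$ and all its edges are in $G'$, a contradiction. For B-vertices the argument is the same, with $\tau0$ in place of $\tau1$.
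\end{proof}

\begin{proof}[Proof of Claim~\ref{clhier}]
The complex $X_\tau$ consists of the graph formed by the pairs, together with a cone over a copy of $K_{N,N}$ for each site of type $\succeq\tau$. We use downward induction on $|\tau|$. If $|\tau|=k$, each component is a single cone, and its fundamental group is trivial.

Let $|\tau|<k$. Form $Z_0$ from $X_{\tau0}$ by merging A-vertices according to $a_{\tau0}(e)\mapsto a_\tau(e)$. Form $Z_1$ from $X_{\tau1}$ by merging B-vertices according to $b_{\tau1}(e)\mapsto b_\tau(e)$. Only vertices are merged. So the fundamental group of a component of $Z_i$ is a free product of a finitely generated free group and fundamental groups of components of $X_{\tau i}$. Such a product is hyperbolic, and it is in $\mathcal{QH}$ by induction.

The wall $W_\tau$ maps to both $Z_0$ and $Z_1$, by sending the edge of each pair to the edge of the same pair. Use these maps to form the double mapping cylinder
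$$
C=Z_0\ \cup\ (W_\tau\times[0,1])\ \cup\ Z_1 .
$$
The segments $\{v\}\times[0,1]$, for vertices $v$ of $W_\tau$, form disjoint stars. Those of one kind have a center $a_\tau(e)$ in $Z_0$ and leaves of the form $a_{\tau1}(e')$ in $Z_1$. Those of the other kind have a center $b_\tau(e)$ in $Z_1$ and leaves of the form $b_{\tau0}(e')$ in $Z_0$. Contract all these stars. Each square $e\times[0,1]$ becomes a disk bounded by the two copies of $e$, and we flatten this disk to a single edge. Both operations are homotopy equivalences. What remains is one edge from $a_\tau(e)$ to $b_\tau(e)$ for each pair, and one cone for each site of type $\succeq\tau0$ or $\succeq\tau1$. This is $X_\tau$. On $W_\tau\times\{1/2\}$ the equivalence is the natural map $W_\tau\to X_\tau$.

By Claim~\ref{clconvex}, each component of $W_\tau$ is $\pi_1$-injective in $C$, and hence in $Z_0$ and in $Z_1$. By van Kampen's theorem, the fundamental group of a component of $X_\tau$ is therefore that of a finite graph of groups. The vertex groups come from $Z_0$ and $Z_1$ and lie in $\mathcal{QH}$. The edge groups come from $W_\tau$, so they are finitely generated, and they are quasiconvex by Claim~\ref{clconvex}. The whole group is hyperbolic, so it lies in $\mathcal{QH}$.
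\end{proof}

\subsection{Choosing the teleportation errors}

Fix $\delta>0$ and the list $L_1,\ldots,L_D$ of Lemma~\ref{lemnet}. A \emph{labeling} of a cover assigns to each B-vertex $b$ a Pauli operator $\kappa(b)$ on Bob's input space. It also assigns members $g(a_\sigma(e))$ and $h(b_\sigma(e))$ of the list to all $a_\sigma(e)$ and $b_\sigma(e)$ with $\sigma$ nonempty. For a triangle $(e,t)$ with vertices $a,b,\omega$ and for $j\in[k]$, let $\sigma$ be the prefix of $t$ of length $j$, and write
$$
g_j(a,\omega)=g(a_\sigma(e)),\qquad h_j(b,\omega)=h(b_\sigma(e)).
$$
We saw in Section~\ref{secgeo} that these depend only on the indicated arguments. The total error on the triangle is
$$
w(e,t)=h_1g_1\,h_2g_2\cdots h_kg_k\,(I\otimes\kappa(b)).
$$
At a site $\omega$, the parties would like to apply the linear maps
$$
A_\omega=\frac{d^k}{\sqrt N}\sum_{a\sim\omega}\ket{a}\bigotimes_{j=1}^k\bra{\phi_{g_j(a,\omega)}},\qquad
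B_\omega=\frac{d_Bd^k}{\sqrt N}\sum_{b\sim\omega}\ket{b}\Big(\bra{\phi_{\kappa(b)}}\otimes\bigotimes_{j=1}^k\bra{\phi_{h_j(b,\omega)}}\Big),
$$
where the sums are over the neighbors of $\omega$. Their domains have dimension at most $\Delta=d^{2k+2}$. We measure how far they are from being isometries by
$$
x_\omega=\norm{A_\omega^\dagger A_\omega-I},\qquad y_\omega=\norm{B_\omega^\dagger B_\omega-I}.
$$

\begin{lemma}\label{lemlabel}
If $N\ge\Delta^2$, there are a cover, a labeling of it, and a unitary $u(e)$ for each pair, such that
\begin{enumerate}
\item $\norm{w(e,t)-u(e)M_t}\le k\delta$ for every triangle $(e,t)$;
\item $\E_\omega[(x_\omega+y_\omega+x_\omega y_\omega)^2]\le9\Delta^2/N$ for a uniformly random site $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the cover and the labeling at random. Start with $X=X^0$, choose the $\kappa(b)$ independently and uniformly, and put $u_t(e)=(I\otimes\kappa(b))M_t$ for every pair $e=(a,b)$ and every $t\in T$. Then process the strings $\sigma$ with $|\sigma|<k$ one at a time, longer strings first. When we reach $\sigma$, the unitaries $u_{\sigma0}(e)$ and $u_{\sigma1}(e)$ are already defined. We take three steps.
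\begin{enumerate}
\item[(i)] Choose all labels $g(a_{\sigma0}(e))$ and $h(b_{\sigma1}(e))$ independently and uniformly from the list.
\item[(ii)] For each pair $e$, Lemma~\ref{lemnet} gives a permutation $\pi_e$ such that, for all $s$,
$$
\big\|L_{\pi_e(s)}-h(b_{\sigma1}(e))^{-1}\,L_s\,g(a_{\sigma0}(e))\,u_{\sigma0}(e)\,u_{\sigma1}(e)^{-1}\big\|\le\delta .
$$
Replace $X$ by the cover from Lemma~\ref{lemlift}, and pull back everything defined so far.
\item[(iii)] On each component of $W_\sigma(X)$, independently choose one of the $D$ solutions $s(\cdot)$ of~(\ref{eqwall}) uniformly. Set $g(a_{\sigma1}(e))=L_{s(a_{\sigma1}(e))}$ and $h(b_{\sigma0}(e))=L_{s(b_{\sigma0}(e))}$.
\end{enumerate}
Now define $u_\sigma(e)=h(b_{\sigma0}(e))\,g(a_{\sigma0}(e))\,u_{\sigma0}(e)$. By (ii) and (iii),
$$
\norm{u_\sigma(e)-h(b_{\sigma i}(e))\,g(a_{\sigma i}(e))\,u_{\sigma i}(e)}\le\delta\qquad\mbox{for both }i\in\{0,1\}.
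$$
These inequalities survive all later pull-backs. At the end put $u(e)=u_\emptyset(e)$. Applying the inequalities along the prefixes of $t$ gives $\norm{u(e)-w(e,t)M_t}\le k\delta$. Since $M_t^2=I$, part~1 holds for all outcomes of the random choices.

For part~2, let the \emph{view} of a site be the collection of the $(2k+1)N$ labels that occur in $A_\omega$ and $B_\omega$, with the neighbors indexed by their lines. We maintain the following invariant. If $\omega$ is a uniformly random site of the current random cover, then conditioned on its image in $X^0$, the labels defined so far in its view are independent and uniform. This is true at the start.

A uniform site of the new cover in (ii) projects to a uniform site of the old one, whatever the earlier choices were, and the two sites have the same view. So step (ii) preserves the invariant. Steps (i) and (iii) affect the view only if the type of $\omega$ extends $\sigma$. Suppose it extends $\sigma0$. Then (i) adds $N$ labels $g(a_{\sigma0}(e))$. They belong to different A-vertices, so they are fresh independent choices. Step (iii) adds $N$ labels $h(b_{\sigma0}(e))$, one for each B-neighbor $b$. The lines $\ell_b$ are distinct and meet in a point of type $\succeq\sigma0$, so by (G2) no two of them are $\sigma1$-equivalent. By~(\ref{eqinv}), these $N$ labels lie in different components of the wall. They are thus independent and uniform, conditioned on $\omega$ and on all earlier choices. If the type extends $\sigma1$, the same argument applies with the roles of A and B exchanged.

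At the end, $A_\omega^\dagger A_\omega$ is therefore an average of $N$ independent matrices. Each has mean $I$, by part~1 of Lemma~\ref{lemnet}, and Frobenius norm at most $\Delta$. The Frobenius norm bounds the operator norm, so $\E[x_\omega^2]\le\Delta^2/N$. The same holds for $y_\omega$, which is independent of $x_\omega$. By the triangle inequality in $L^2$,
$$
\E[(x_\omega+y_\omega+x_\omega y_\omega)^2]^{1/2}\le\frac{2\Delta}{\sqrt N}+\frac{\Delta^2}{N}\le\frac{3\Delta}{\sqrt N}.
$$
This expectation is over both the construction and $\omega$, so some outcome of the construction satisfies part~2.
\end{proof}

\subsection{Proof of the localization theorem}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Let $\delta=\eps/(3k)$, and let $N$ be the least power of 2 with $N\ge81\Delta^2/\eps^2$. Take the cover and labeling of Lemma~\ref{lemlabel}, and let $\Omega$ be the set of sites. Since $N\ge\Delta$, there is a polar decomposition $A_\omega=\tilde A_\omega(A_\omega^\dagger A_\omega)^{1/2}$ in which $\tilde A_\omega$ is an isometry into the span of $\{\ket{a}:a\sim\omega\}$. It satisfies $\norm{A_\omega-\tilde A_\omega}\le x_\omega$. Define $\tilde B_\omega$ in the same way. Then
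\begin{equation}\label{eqpolar}
\norm{A_\omega\otimes B_\omega-\tilde A_\omega\otimes\tilde B_\omega}\le x_\omega+y_\omega+x_\omega y_\omega .
\end{equation}

Alice and Bob share the state $|\Omega|^{-1/2}\sum_\omega\ket{\omega}\ket{\omega}$. They also share maximally entangled states for a chain of $2k+1$ teleportations. The first takes Bob's input to Alice. The other $2k$ take the whole $d$-dimensional system to Bob and back, $k$ times. Each teleportation acts on the register being sent and on the sender's half of the next entangled state. Different teleportations act on disjoint registers, so nobody has to wait. We let the tensor factors of $A_\omega$ and $B_\omega$ act on these registers in the order $\kappa,g_k,h_k,\ldots,g_1,h_1$ along the chain. The register at the end of the chain is left alone. By~(\ref{eqtele}), the map $A_\omega\otimes B_\omega$ takes the input $\ket{\psi}$ and the chain to
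\begin{equation}\label{eqsite}
\frac1N\sum_{a,b\sim\omega}\ket{a}\ket{b}\otimes w((a,b),t)\ket{\psi},
\end{equation}
where $t$ is the type of $\omega$. The protocol is as follows.
\begin{enumerate}
\item Controlled on their copies of $\omega$, Alice applies $\tilde A_\omega$ and Bob applies $\tilde B_\omega$.
\item Alice maps $\ket{\omega}\ket{a}\mapsto\ket{p_B(\omega)}\ket{a}$, and Bob maps $\ket{\omega}\ket{b}\mapsto\ket{p_A(\omega)}\ket{b}$. These maps are isometries, because a site adjacent to $a$ is determined by $p_B(\omega)$, and one adjacent to $b$ by $p_A(\omega)$.
\item Each applies Hadamard gates to the $r$ qubits that hold the point, and measures. Alice obtains $(\alpha,a)$ and sends $(\alpha,\ell_a)$. Bob obtains $(\beta,b)$ and sends $(\beta,\ell_b)$.
\item The function $t\mapsto\alpha\cdot\ell_b(t)+\beta\cdot\ell_a(t)$ is affine over $\F_2$. The referee writes it as $z\cdot t+c$ and outputs $z$.
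\end{enumerate}
There are at most $2^rN$ lines, so the messages have length $O(r+\log N)=O(k\log N)$. As $\log N=O(k(q+k)+\log(1/\eps))$, this is the claimed bound.

To prove correctness, we compare steps 1 and 2 with the ideal map
$$
\ket{\psi}\ \mapsto\ \frac{1}{N\sqrt{|\Omega|}}\sum_{e=(a,b)}\ \sum_{t\in T}\ket{\ell_b(t),a}\,\ket{\ell_a(t),b}\otimes u(e)M_t\ket{\psi}.
$$
This is an isometry, since the $N^2|\Omega|$ triangles contribute orthogonal terms. Replacing $\tilde A_\omega\otimes\tilde B_\omega$ by $A_\omega\otimes B_\omega$ changes the real map by at most $3\Delta/\sqrt N\le\eps/3$ in operator norm, by~(\ref{eqpolar}) and part~2 of Lemma~\ref{lemlabel}. Replacing $w(e,t)$ by $u(e)M_t$ in~(\ref{eqsite}) then changes it by at most $k\delta=\eps/3$, and yields the ideal map. So the real and ideal states are within trace distance $2\eps/3$, also in the presence of a reference system.

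If step 3 follows the ideal map, the result $(\alpha,a,\beta,b)$ occurs only when $e=(a,b)$ is a pair, and its Kraus operator is
\begin{equation}\label{eqkraus}
\frac{2^{-r}}{N\sqrt{|\Omega|}}\sum_t(-1)^{\alpha\cdot\ell_b(t)+\beta\cdot\ell_a(t)}u(e)M_t
=\pm\frac{2^{k-r}}{N\sqrt{|\Omega|}}\,u(e)\Pi_z ,
\end{equation}
where $z$ is the referee's output. The POVM element of output $z$ is therefore $c_z\Pi_z$ for some number $c_z$. These elements sum to $I$, so every $c_z$ equals 1. The ideal protocol thus performs exactly the required measurement.

It remains to produce $|\Omega|^{-1/2}\sum_\omega\ket{\omega}\ket{\omega}$ from EPR pairs. Take $m$ pairs with $2^m\ge3|\Omega|/\eps$, and divide the basis states into blocks of size $|\Omega|$ and one smaller remainder. Both parties measure which block they are in. They land in the remainder with probability at most $\eps/3$, which brings the total error to at most $\eps$.
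\end{proof}

\paragraph{Remark:} By~(\ref{eqkraus}), the distribution of the ideal messages given $z$ does not depend on the input state. Up to error $\eps$, the referee learns the outcome and nothing else.

\medskip
The theorem also lets the parties apply a joint unitary, leaving only single-qubit Pauli gates to be done after they communicate.

\begin{corollary}\label{corunitary}
Let $U$ be a unitary on $q$ qubits divided between Alice and Bob, and let $0<\eps<1/2$. With finitely many EPR pairs they can implement $U$ as follows: they act locally, exchange $O(q^3+q\log(1/\eps))$ classical bits simultaneously, and apply Pauli gates determined by those bits. On every input, including inputs entangled with a reference, the result is within trace distance $\eps$ of the correct one.
\end{corollary}

\begin{proof}
Alice locally prepares a maximally entangled state on two copies $A'A''$ of her input space, and Bob does the same on $B'B''$. Apply Theorem~\ref{thmmain} to the measurement of $ABA'B'$ in the basis $\{\ket{\phi_{PU}}\}_P$, which acts on $2q$ qubits and has $4^q$ outcomes. Treat $A''B''$ as part of the reference. By~(\ref{eqtele}), outcome $P$ leaves $PU\ket{\psi}$ in $A''B''$. After the exchange both parties can compute $P$, and each removes his or her part of it.
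\end{proof}

\section{Entanglement can replace quantum messages for every relation}\label{secsim}

\begin{theorem}\label{thmsim}
Let $P$ be a two-sender relation on $n$-bit inputs with $Q^{\parallel,ent}_\eps(P)\le q$, where $q\ge1$, and let $0<\delta<1/2$. Then
$$
R^{\parallel,ent}_{\eps+\delta}(P)\le\log n+O\big(q^3+q\log(1/\delta)\big).
$$
\end{theorem}

\begin{proof}
On input $(x,y)$, the quantum protocol prepares a $q$-qubit state $\rho_{xy}$ that is divided between Alice and Bob. The referee applies a fixed POVM $\{E_z\}$ to it. Since the outputs may be long, we first reduce the number of outcomes.

The POVMs with a given finite outcome set form a compact convex set, and an extreme point has at most $4^q$ nonzero elements (see~\cite{dlp}). Indeed, more than $4^q$ nonzero elements satisfy a nontrivial real relation $\sum_zc_zE_z=0$, and then $\{E_z\}$ is the average of the two POVMs $\{(1\pm sc_z)E_z\}$ for small $s>0$. So we may think of the referee as drawing a random POVM with at most $4^q$ outcomes and applying it.

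Following Newman~\cite{newman}, draw $m=O(n/\delta^2)$ such POVMs independently, where $m$ is a power of 2. By Hoeffding's inequality and a union bound over the at most $4^n$ inputs, we can fix them so that a uniformly random one of the $m$ errs with probability at most $\eps+\delta/2$ on every $\rho_{xy}$.

In the classical protocol, Alice and Bob prepare $\rho_{xy}$ and keep it. They measure $\log m$ EPR pairs to agree on a random $i\in[m]$, which Alice sends to the referee. Then they localize the $i$th POVM by Theorem~\ref{thmmain}, with $k=2q$ and error $\delta/2$. The total error is at most $\eps+\delta$, and the index costs $\log m=\log n+O(\log(1/\delta))$ bits.
\end{proof}

EPR pairs supply shared randomness, so the same bound holds when $Q^{\parallel,pub}_\eps(P)\le q$ or $Q^\parallel_\eps(P)\le q$. For these two models no polynomial simulation in the reverse direction exists, by~\cite[Theorem~3]{gkrw}.

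\paragraph{Remark:} If the outputs have $k$ bits, applying Theorem~\ref{thmmain} directly gives $O(k^2(q+k)+k\log(1/\delta))$ bits, with no dependence on $n$. In that case the whole output distribution is reproduced to within $\delta$ in total variation distance, so the simulation covers sampling problems as well.

\section{The additive term is necessary}\label{secsep}

\subsection{The problem}

Fix a constant $0<\eps<1/2$, and put $K=\lceil200/\eps\rceil$ and $\eta=3^{-K}\eps^2/4$. Let $p\ge4$ be a power of 2, and let $m=p^4$. Fix a set $\mathcal V\subseteq\{\pm1\}^m$ of size at most $m^{2p}$ on which the uniform distribution has $2p$-wise independent uniform coordinates. For instance, evaluate the polynomials of degree less than $2p$ over the field with $m$ elements, and keep one bit of each value. Consider the following relation $P_0$.
\begin{quote}
{\bf Alice's input:} $x\in\{\pm1\}^m$ and a forbidden set $S\subseteq\mathcal V^K$ with $|S|\le\eta|\mathcal V|^K$\\
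{\bf Bob's input:} none\\
{\bf Goal:} output some $(v_1,\ldots,v_K)\in\mathcal V^K\setminus S$ with $\frac1K\sum_i\langle x,v_i\rangle^2\ge\frac52m$
\end{quote}
With padding, the input has $n=m+m^{2pK}$ bits, so $\log n=\Theta(p\log p)$.

\begin{theorem}\label{thmsep}
For every constant $0<\eps<1/2$, the relation $P_0$ satisfies
$$
Q^\parallel_\eps(P_0)=O(\log\log n)\quad\mbox{and}\quad R^{\parallel,ent}_{1/2}(P_0)=\Omega(\log n).
$$
\end{theorem}

\subsection{Upper bound with quantum messages}

For $v\in\{\pm1\}^m$, let $\ket{v}$ be the unit vector $v/\sqrt m$. Alice sends $K$ copies of $\ket{x}$, which is $K\log m=O(\log\log n)$ qubits. The referee measures each copy with the operators $\frac{m}{|\mathcal V|}\proj{v}$, $v\in\mathcal V$, and outputs the $K$ results. These operators sum to $I$ by pairwise independence.

Each result has density $\xi(v)=\langle x,v\rangle^2/m$ relative to the uniform distribution on $\mathcal V$. For uniform $v$, six-wise independence gives $\E[\xi^2]=3-2/m$ and $\E[\xi^3]\le15$. So for a measured $v$, the value $\xi(v)$ has mean $3-2/m$ and variance at most 15. By Chebyshev's inequality, the average of $K$ such values is below $5/2$ with probability at most $100/K\le\eps/2$. By Cauchy-Schwarz, the output lies in $S$ with probability at most $\sqrt{3^K\eta}=\eps/2$.

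\subsection{Lower bound for classical messages with entanglement}

Consider a protocol with $c$ bits and error at most $1/2$. Each of the at most $2^c$ pairs of messages determines a distribution $\mu$ for the referee's output. This is where we use that the referee shares nothing with the senders. Let $S$ consist of all outputs that have probability greater than $2^c/(\eta|\mathcal V|^K)$ under at least one such $\mu$. Then $|S|\le\eta|\mathcal V|^K$, and we fix this $S$ in Alice's input.

For every $x$, some $\mu$ gives a valid output with probability at least $1/2$. Hence a single $\mu$ does so for all $x$ in a set $\mathcal X\subseteq\{\pm1\}^m$ of density at least $2^{-c}$. Condition this $\mu$ on the complement of $S$. Its success probability does not decrease, and its density relative to the uniform distribution is now at most $\Lambda=2^{c+1}/\eta$. For $x$ uniform in $\mathcal X$, the expectation of $\frac1K\sum_i\langle x,v_i\rangle^2$ is at least $\frac54m$. So one of the $K$ marginals, say $\nu$, satisfies
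$$
\frac54m\le\E_{x\in\mathcal X,\,v\sim\nu}\big[\langle x,v\rangle^2\big]=m+2\sum_{i<j}\alpha_{ij}\beta_{ij},
$$
where $\alpha_{ij}$ and $\beta_{ij}$ are the expected products of coordinates $i$ and $j$ of $x$ and of $v$, respectively. Thus the Euclidean norms of these two vectors satisfy $\norm{\alpha}\,\norm{\beta}\ge m/8$.

We bound both norms by the hypercontractive argument of Kahn, Kalai and Linial~\cite{kkl}. Let $f$ be the multilinear quadratic form with coefficients $\beta_{ij}$. The polynomial $f^p$ has degree at most $2p$, so it has the same mean on $\mathcal V$ as on the whole cube. By Bonami's inequality~\cite[Theorem~9.21]{odonnell}, that mean is at most $((p-1)\norm{\beta})^p$. Since $p$ is even and $\nu$ has density at most $\Lambda$,
$$
\norm{\beta}^2=\E_\nu[f]\le\E_\nu[f^p]^{1/p}\le\Lambda^{1/p}\,p\,\norm{\beta}.
$$
Hence $\norm{\beta}\le p\Lambda^{1/p}$, and the same argument on the whole cube gives $\norm{\alpha}\le p\Lambda^{1/p}$. We conclude that $p^2\Lambda^{2/p}\ge p^4/8$, that is,
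$$
c+1+\log(1/\eta)\ge p\,(\log p-3/2).
$$
So $c=\Omega(p\log p)=\Omega(\log n)$, which proves Theorem~\ref{thmsep}.

\section{Conclusion and future work}

Every bipartite measurement can be approximately carried out by local measurements on shared entanglement, with a classical report that is polynomial in the number of qubits and the length of the outcome. In the two-sender SMP model, entanglement therefore replaces quantum messages for all relations. The price is a cubic overhead, a slightly larger error, and an additive logarithmic term that cannot be avoided. In this sense the exponential advantage of entanglement found in~\cite{gkrw} has no counterpart in the other direction above logarithmic cost.

Several questions remain. First, is a linear overhead possible? One factor of $k$ in our bound comes from the number of teleportations, and another from the nested equivalence relations in Lemma~\ref{lemgeo}. Second, how much entanglement do short messages require? We pass to a new cover $2^k-1$ times, and an explicit construction in place of Fact~\ref{factwise} would be welcome. Third, our complex is two-dimensional because there are two senders, and we do not know whether the theorem holds for three. Finally, we have not addressed protocols in which the referee also shares an unlimited amount of entanglement with the senders.

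\end{document}
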